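# Online matching with budget refills: the optimal ratio is $1-1/e+\Theta(1/\sqrt m)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial online bipartite matching over a horizon $T$, when every offline node gains one unit of budget after every $m$ arrivals. For frequent refills, $m=o(\sqrt T)$, Cherifa, Calauzènes and Perchet placed the best competitive ratio between $1-1/e$ and about $0.73325$ as $m$ grows, and left this gap open. We close it and find the order of the next term. For long horizons, the best ratio is $1-1/e+\Theta(1/\sqrt m)$, for deterministic and randomized algorithms alike. In particular, it strictly exceeds $1-1/e$ for every fixed $m$. We also show that the ratio of Balance, the algorithm studied in that work, is $1/2+\Theta(1/m)$. Although optimal without refills, Balance is thus asymptotically no better than Greedy with them.

## 1 Introduction

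Online bipartite matching is the basic model for assigning a stream of requests to limited resources. In advertising, the resources are campaigns and the requests are display slots. Campaign budgets are often topped up on a regular schedule, and we ask how much this helps in the worst case.

**The classical problem.** In a bipartite graph $G=(U,V,E)$, the side $U$ is given in advance. The nodes of $V=\{1,\dots,T\}$ appear in order, each with its edges. An arrival is either matched at once to a neighbor, which spends one unit of budget, or lost. Greedy uses any neighbor with positive budget. Balance uses one whose remaining budget is largest.

**The problem with refills.** In the model of Cherifa, Calauzènes and Perchet [3], all budgets start at $b_0$ and increase by one every $m$ steps. Their main bound for frequent refills [3, Theorem 2] states that, if $m=o(\sqrt T)$ and $mb_0=o(T)$, the ratio of Balance is at most $0.73325\ldots+o_{m,T}(1)$. Their Theorem 3 extends this bound to all algorithms. They also note that Ranking, run on one copy of each unit of budget, achieves $1-1/e$. They leave the gap open, and an earlier version of their paper suggests, from simulations, that the upper end is the true value.

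**The contributions.** Under the same hypotheses we prove the following, up to terms that vanish as $T\to\infty$.

- No algorithm, even a randomized one, has ratio above $1-1/e+0.248/\sqrt m+O(1/m)$. So the limit as $m\to\infty$ is $1-1/e$.
- A deterministic algorithm has ratio at least $1-1/e+e^{-2}/\sqrt m-O(1/m)$, and strictly above $1-1/e$ for every fixed $m$. This guarantee is information-theoretic, since the algorithm solves a linear program of exponential size.
- The ratio of Balance lies between $\frac12+\frac1{2m}$ and $\frac12+\frac5m$. So the constant $0.73325$ in [3, Theorem 2] can be replaced by $1/2$, which is tight.

## 2 The adversarial framework

Without refills, Greedy has ratio $1/2$ and Ranking has the optimal ratio $1-1/e$, as a randomly permuted triangular graph shows [8]. With a common budget $b$, Balance attains the optimal deterministic ratio $1-(1+1/b)^{-b}$ [6]. Under arbitrary replenishment, Greedy keeps its ratio $1/2$ [2]. Feng, Niazadeh and Saberi [4] obtain $1-1/e$ for large initial inventories by batching the refills, and Kang, Liu and Udwani [7] turn batching into a general reduction. These works show that refills need not hurt. They do not give a gain over $1-1/e$.

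Our upper bound chains together triangular graphs from [8]. For the lower bound, the closest method is that of Kesselheim, Molinaro, Patton and Singla [9]. They recover $1-1/e$ for fractional matching from the minimax theorem and a martingale inequality for each offline node. We follow that plan, but work with the dual prices of the best online policy. The inequality we need is related to the bound $\mathbb E\sup_t p_t\le p_0-p_0\ln p_0$ for martingales in $[0,1]$ (see Hill and Kertz [5]). Its new feature is a gain of order $m^{-1/2}$ from the refills. Our last step is a derandomized rounding driven by a potential, in the spirit of [1]. Only the minimax theorem and linear programming duality are used without proof.

### 2.1 Model

We use the adversarial model of [3]. Let $U=\{1,\dots,n\}$, with $n$ arbitrary. Arrival $t$ has a nonempty neighborhood $N_t\subseteq U$. Let $x_{u,t}=1$ if $t$ is matched to $u$, and $x_{u,t}=0$ otherwise. Budgets evolve by

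$$b_{u,t}=b_{u,t-1}-x_{u,t}+\mathbf 1\{m\text{ divides }t\},\qquad b_{u,0}=b_0\ge1,$$

and $x_{u,t}=1$ requires $b_{u,t-1}\ge1$. Equivalently, the *load* $\sum_{s\le t}x_{u,s}$ of each node must never exceed

$$B_t=b_0+\lfloor (t-1)/m\rfloor=b_0-1+\lceil t/m\rceil .$$

Balance therefore picks a neighbor of least load, provided that this load is below $B_t$.

Let $\mathrm{OPT}(G)$ be the size of a largest feasible matching. Algorithms know $n,T,m,b_0$, and the adversary is oblivious. The competitive ratio is

$$\mathrm{CR}(\mathrm{ALG})=\inf_G\frac{\mathbb E[\mathrm{ALG}(G)]}{\mathrm{OPT}(G)} .$$

We use two elementary facts.

- **(F1)** $\mathrm{OPT}(G)\ge\lceil T/m\rceil$, because the arrivals $1,m+1,2m+1,\dots$ can all be matched.
- **(F2)** A previously unused node can take $d$ consecutive adjacent arrivals ending at time $t$ whenever $d\le B_t$. Indeed, its load at time $t-i$ is $d-i\le B_t-i\le B_{t-i}$.

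### 2.2 Main results

#### 2.2.1 An upper bound for all algorithms

For $m\ge2$ and integers $1\le r<k$, set $q=1-1/m$ and

$$\lambda_m(r,k)=\frac{r\sum_{j=r+1}^k q^{j-1}/j}{\sum_{j=1}^k q^{j-1}} .$$

**Theorem 1.** *Let $m\ge2$, $\varepsilon=mb_0/T\le1$ and $1\le r<k\le3m$. Every online algorithm, possibly randomized, satisfies*

$$\mathrm{CR}(\mathrm{ALG})\le1-\lambda_m(r,k)+\varepsilon\bigl(4+\ln(1/\varepsilon)\bigr).$$

*For suitable $r$ and $k$,*

$$1-\lambda_m(r,k)=1-\frac1e+\frac{c^\star}{\sqrt m}+O\Bigl(\frac1m\Bigr),\qquad c^\star=\sqrt{\frac{(e-1)(e-2)}{e^3}}\approx0.2479 .$$

Already for $m=6$, the choice $(r,k)=(2,7)$ gives $1-\lambda_m(r,k)<0.729$.

*Sketch of proof.* At time $t$, an unused node holds about $t/m$ units. A triangular graph on $k\ll m$ such nodes lasts about $kt/m$ steps, during which their budgets grow only by a fraction $k/m$. The ratio on this block is therefore $1-1/e+O(1/k+k/m)$. We fill the horizon with blocks of size $k\asymp\sqrt m$. Appendix A.1 gives the details. $\square$

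#### 2.2.2 A deterministic algorithm that beats $1-1/e$

Set $\delta=m^{-1/2}$ and

$$\gamma_m=\frac{e^{1+\delta}-1}{e^{1+\delta}+\delta}=1-\frac1e+\frac1{e^2\sqrt m}+O\Bigl(\frac1m\Bigr).$$

Since $e(1+\delta)<e^{1+\delta}+\delta$, we have $\gamma_m>1-1/e$ for every $m$.

**Theorem 2.** *For all $m,b_0,T\ge1$, there is a deterministic online algorithm with*

$$\mathrm{CR}(\mathrm{ALG})\ge\gamma_m-3\,(m^2/T)^{1/3}.$$

*Sketch of proof.* By minimax, it suffices to handle a known distribution of graphs. Duality then gives each offline node a price, which is a supermartingale in $[0,1]$, and reduces the claim to an inequality for one node.

That inequality has two sources of slack. If OPT uses the node at the current step with conditional probability $\rho$, we gain a term of order $\rho^2$. The refills contribute a term of order $1/m$. Together they are worth order $\rho/\sqrt m$. This yields a fractional policy, which we round deterministically. Appendix A.2 gives the details. $\square$

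Theorems 1 and 2 together give our main conclusion.

**Corollary 1.** *Let $\mathrm{CR}^\star$ be the best ratio of either deterministic or randomized algorithms. Let $T\to\infty$ with $m\ge2$, $m=o(\sqrt T)$ and $mb_0=o(T)$. Then*

$$\frac{e^{-2}}{\sqrt m}-O\Bigl(\frac1m\Bigr)-o(1)\;\le\;\mathrm{CR}^\star-\Bigl(1-\frac1e\Bigr)\;\le\;\frac{c^\star}{\sqrt m}+O\Bigl(\frac1m\Bigr)+o(1).$$

*In particular, $\mathrm{CR}^\star\to1-1/e$ whenever $m\to\infty$. If $b_0$ is fixed and $T/m^{7/2}\to\infty$, the $o(1)$ terms are $o(m^{-1/2})$.*

#### 2.2.3 Balance is asymptotically no better than Greedy

**Theorem 3.** *If $m^2\le T$, then under any tie-breaking rule,*

$$\frac12+\frac1{2m}-2\sqrt{\frac mT}\;\le\;\mathrm{CR}(\mathrm{Balance})\;\le\;\frac12+\frac5m+\frac{2mb_0}T .$$

*The upper bound is witnessed by a graph in which every arrival has at most two neighbors.*

So for every fixed $m\ge38$ and $b_0$, Balance is strictly suboptimal once $T$ is large. This is consistent with [3, Theorem 3], which compares algorithms with Balance on one particular construction.

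*Sketch of proof.* Nodes that were exhausted earlier keep receiving refills, but have less budget than an unused node. Given the choice, Balance drains the unused node, while OPT spends the refills of the old ones. The adversary then requests the drained node alone. For the lower bound, we sharpen the usual charging argument by also counting the arrivals that raise the maximum load. Appendix A.3 gives the details. $\square$

## 3 Conclusion

Frequent periodic refills improve the optimal ratio over $1-1/e$, but only by $\Theta(m^{-1/2})$. They also lower the ratio of Balance to $1/2+\Theta(1/m)$. Two questions remain. We do not determine the coefficient of $m^{-1/2}$, which our bounds place between $0.135$ and $0.248$. We also do not know whether a gain of this order is achievable in polynomial time.

## References

1. N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 2009.
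2. C. W. Chan and V. F. Farias. Stochastic depletion problems: effective myopic policies for a class of dynamic optimization problems. *Mathematics of Operations Research*, 2009.
3. M. Cherifa, C. Calauzènes and V. Perchet. Dynamic online matching with budget refills. arXiv:2405.09920.
4. Y. Feng, R. Niazadeh and A. Saberi. Robustness of online inventory balancing to inventory shocks. Preprint.
5. T. P. Hill and R. P. Kertz. Stop rule inequalities for uniformly bounded sequences of random variables. *Transactions of the AMS* 278, 197–207, 1983.
6. B. Kalyanasundaram and K. Pruhs. An optimal deterministic algorithm for online $b$-matching. *Theoretical Computer Science*, 2000.
7. S. Kang, Z. Liu and R. Udwani. A black-box approach for exogenous replenishment in online resource allocation. arXiv:2507.14812.
8. R. Karp, U. Vazirani and V. Vazirani. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.
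9. T. Kesselheim, M. Molinaro, K. Patton and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616.

## Appendix A. Adversarial case

### A.1 Proof of Theorem 1

We define a random graph, evaluate OPT and ALG on it, and then choose $r$ and $k$.

**The graph.** Let $L$ be the least positive integer with $q^{kL}\le\varepsilon$. Since $\ln(1/q)\ge1/m$,

$$kL\le k+m\ln(1/\varepsilon)\le m\bigl(3+\ln(1/\varepsilon)\bigr).\tag{1}$$

Put $s_i=\lfloor q^iT\rfloor$ and $w_i=q^{i-1}T/m$, so that $\sum_{i\ge1}w_i=T$. For $1\le i\le kL$, *phase* $i$ is the interval $(s_i,s_{i-1}]$. Phases thus occur in decreasing order of index. Let $d_i=s_{i-1}-s_i$. From $s_i\ge\lfloor qs_{i-1}\rfloor=s_{i-1}-\lceil s_{i-1}/m\rceil$ and $s_i>q^iT-1$, we get

$$d_i\le B_{s_{i-1}}\le w_i+b_0,\qquad d_i\le w_i+1.\tag{2}$$

For $0\le\nu<L$, *block* $\nu$ consists of phases $\nu k+1,\dots,\nu k+k$. It has $k$ offline nodes of its own, labeled $v_1,\dots,v_k$ uniformly at random and independently of the other blocks. Each arrival of phase $\nu k+j$ has neighborhood $\{v_1,\dots,v_j\}$.

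The first $s_{kL}\le\varepsilon T$ arrivals belong to no phase. Each of them is adjacent to the same $m$ additional nodes. In total the graph has $m+kL=O(m\ln(e/\varepsilon))$ offline nodes.

**The value of OPT.** Match the first $s_{kL}$ arrivals to the additional nodes in cyclic order. In block $\nu$, match all of phase $\nu k+j$ to $v_j$. This is feasible by (2) and (F2). Hence $\mathrm{OPT}=T$ for every labeling.

**The value of ALG.** Fix a block $\nu$. Node $v_j$ has no edge after time $s_{\nu k+j-1}$, so by (2) it is matched at most $w_{\nu k+j}+b_0$ times. We use this bound for $j\le r$.

Next consider matches to $v_{r+1},\dots,v_k$. They occur only in phases $\nu k+j$ with $j>r$. At an arrival of such a phase, condition on the neighborhoods seen so far and on the algorithm's random bits. The labeling of the set $\{v_1,\dots,v_j\}$ is still uniform. So the arrival is matched to one of $v_{r+1},\dots,v_j$ with probability at most $1-r/j$.

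The expected number of matches in the block is therefore at most

$$\sum_{j\le r}(w_{\nu k+j}+b_0)+\sum_{j=r+1}^k(w_{\nu k+j}+1)\Bigl(1-\frac rj\Bigr)\le\bigl(1-\lambda_m(r,k)\bigr)\sum_{j=1}^kw_{\nu k+j}+kb_0 .$$

Summing over blocks and using (1),

$$\mathbb E[\mathrm{ALG}]\le(1-\lambda_m(r,k))T+kLb_0+\varepsilon T\le\bigl(1-\lambda_m(r,k)+\varepsilon(4+\ln(1/\varepsilon))\bigr)T .$$

Some fixed labeling satisfies the same bound, which proves the first claim.

**The choice of $r$ and $k$.** Take

$$r=\Bigl\lceil\sqrt{\tfrac{(e-1)m}{e(e-2)}}\Bigr\rceil,\qquad k=\lceil er\rceil .$$

Then $r<k\le3r\le3m$. For $j\le k$ we have $q^{j-1}=1-j/m+O(1/m)$, so

$$\sum_{j=r+1}^k\frac{q^{j-1}}j=\ln\frac kr-\frac1{2r}+\frac1{2k}-\frac{k-r}m+O\Bigl(\frac1m\Bigr),\qquad\sum_{j=1}^kq^{j-1}=k\Bigl(1-\frac k{2m}+O\Bigl(\frac1m\Bigr)\Bigr).$$

Also $r/k=1/e+O(m^{-1/2})$. Since $x\ln(1/x)$ is stationary at $1/e$, it follows that $(r/k)\ln(k/r)=1/e+O(1/m)$. Consequently

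$$\lambda_m(r,k)=\frac1e-\frac1{2e}\Bigl(\frac{e-1}{er}+\frac{(e-2)r}m\Bigr)+O\Bigl(\frac1m\Bigr)=\frac1e-\frac{c^\star}{\sqrt m}+O\Bigl(\frac1m\Bigr).\qquad\blacksquare$$

### A.2 Proof of Theorem 2

There are three steps:

1. an inequality for a single offline node;
2. a fractional policy obtained from it by duality;
3. a deterministic rounding of that policy.

Set $C_0=0$ and $C_t=b_0+(t-1)/m$ for $t\ge1$. Then $B_t=\lfloor C_t\rfloor$ for $t\ge1$, and $\Delta_t:=C_t-C_{t-1}\ge1/m$. Define

$$\kappa=1-\gamma_m=\frac{1+\delta}{e^{1+\delta}+\delta},\qquad a=\frac1{1+\delta},\qquad\zeta=\kappa e^{1+\delta}.$$

These constants satisfy

$$a\ln(\zeta/\kappa)=1,\qquad a(\zeta-\kappa)=1-\kappa,\qquad1-a=a\delta,\qquad\zeta\ge1.\tag{3}$$

#### A.2.1 The inequality for one node

For $v,p\in[0,1]$ and $z\ge0$, let

$$\psi(v,p)=a\int_\kappa^\zeta\min\{v,p/z\}\,dz,\qquad h(p)=a\int_\kappa^\zeta(p/z-1)^+dz,$$

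$$g(z)=\min\{a(z-\kappa)^+,\,1-\kappa\}.$$

The function $\psi$ is nonnegative, jointly concave, and nondecreasing in each argument. The function $g$ is nonnegative and nondecreasing. By (3) and Fubini's theorem,

$$\psi(1,p)=p-h(p),\qquad\psi(v,p)=\int_0^vg(p/v')\,dv'.\tag{4}$$

**Lemma 1.** *For $p\in[0,1]$ and $\rho\ge0$,*

$$\int_0^\rho g\bigl(p(1+w)\bigr)\,dw\ge\rho(p-\kappa)-\frac{h(p)}m .$$

*Proof.* If $p\le\kappa$, the right side is nonpositive. Suppose $p>\kappa$. Using $p\le1$ and $1-a=a\delta$,

$$g(p(1+w))\ge\min\{a(p-\kappa)+apw,\;p-\kappa\}=p-\kappa-a\bigl(\delta(p-\kappa)-pw\bigr)^+ .$$

The integral of the subtracted term over $w\ge0$ is $\delta^2a(p-\kappa)^2/(2p)$. Finally, $\delta^2=1/m$ and

$$h(p)=a\int_\kappa^p\frac{p-z}z\,dz\ge\frac{a(p-\kappa)^2}{2p}.\qquad\square$$

**Lemma 2.** *On a finite probability space with filtration $(\mathcal F_t)$, let $(p_t)_{1\le t\le T}$ be a supermartingale with values in $[0,1]$. Let $\xi_1,\dots,\xi_T$ be $\{0,1\}$-valued random variables, not necessarily adapted, with $O_t:=\sum_{s\le t}\xi_s\le C_t$ for all $t$. Then*

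$$\mathbb E\sum_{t=1}^T\xi_t(p_t-\kappa)\le\mathbb E\sum_{t=1}^T\Delta_tp_t .$$

*Proof.* Put $O_0=0$ and $\Phi_0=0$. For $t\ge1$, define

$$\Phi_t=\int_0^{C_t}\psi\bigl(\mathbb P(O_t<y\mid\mathcal F_t),p_t\bigr)\,dy,\qquad\Phi_t^-=\int_0^{C_t}\psi\bigl(\mathbb P(O_{t-1}<y\mid\mathcal F_t),p_t\bigr)\,dy .$$

*From $\Phi_{t-1}$ to $\Phi_t^-$.* For $0<y\le C_{t-1}$, Jensen's inequality, the supermartingale property and the monotonicity of $\psi$ give

$$\mathbb E\bigl[\psi(\mathbb P(O_{t-1}<y\mid\mathcal F_t),p_t)\,\big|\,\mathcal F_{t-1}\bigr]\le\psi\bigl(\mathbb P(O_{t-1}<y\mid\mathcal F_{t-1}),p_{t-1}\bigr).$$

For $y>C_{t-1}$, the event $O_{t-1}<y$ is certain. By (4), therefore,

$$\mathbb E\Phi_t^-\le\mathbb E\Phi_{t-1}+\Delta_t\,\mathbb E[p_t-h(p_t)].\tag{5}$$

*From $\Phi_t^-$ to $\Phi_t$.* Work on an atom of $\mathcal F_t$, and write $p=p_t$. For integers $i\ge1$, let

$$\pi_i=\mathbb P(O_{t-1}\le i-1\mid\mathcal F_t),\qquad\sigma_i=\mathbb P(O_{t-1}=i-1,\ \xi_t=1\mid\mathcal F_t),\qquad R_i=\sum_{j>i}\sigma_j .$$

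Let $\rho_t=\sum_i\sigma_i=\mathbb E[\xi_t\mid\mathcal F_t]$.

For $y\in(i-1,i]$, the conditional probabilities in $\Phi_t^-$ and $\Phi_t$ equal $\pi_i$ and $\pi_i-\sigma_i$, respectively. If $\sigma_i>0$, then $i\le C_t$, so this whole unit interval lies in the range of integration. By (4) and the substitution $v=1-w$,

$$\Phi_t^--\Phi_t=\sum_i\int_{\pi_i-\sigma_i}^{\pi_i}g(p/v)\,dv=\sum_i\int_{1-\pi_i}^{1-\pi_i+\sigma_i}g\Bigl(\frac p{1-w}\Bigr)dw .$$

Now $1-\pi_i=\mathbb P(O_{t-1}\ge i\mid\mathcal F_t)\ge R_i$, and $1/(1-w)\ge1+w$ for $0\le w<1$. Moreover, the intervals $[R_i,R_i+\sigma_i]$ tile $[0,\rho_t]$. The monotonicity of $g$, Lemma 1 and $\Delta_t\ge1/m$ then give

$$\Phi_t^--\Phi_t\ge\int_0^{\rho_t}g\bigl(p_t(1+w)\bigr)\,dw\ge\rho_t(p_t-\kappa)-\Delta_th(p_t).\tag{6}$$

*Summation.* When (5) and (6) are combined, the terms in $h$ cancel. Since $p_t$ is $\mathcal F_t$-measurable, we obtain

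$$\mathbb E\Phi_t-\mathbb E\Phi_{t-1}\le\mathbb E\bigl[\Delta_tp_t-\xi_t(p_t-\kappa)\bigr].$$

Sum over $t$ and use $\Phi_T\ge0=\Phi_0$. $\square$

#### A.2.2 A fractional policy

Fix $n$. There are then finitely many graphs. A *fractional policy* assigns to each history $(N_1,\dots,N_t)$ a vector $x_t=(x_{u,t})_{u\in U}\ge0$ such that:

- **(a)** $x_t$ is supported on $N_t$, and $\sum_ux_{u,t}\le1$;
- **(b)** $\sum_{s\le t}x_{u,s}\le C_t$ for every $u$, along every history.

These policies form a polytope. The value $\mathrm{val}(x,G)=\sum_{u,t}x_{u,t}$ is linear in the policy.

**Lemma 3.** *Some fractional policy satisfies $\mathrm{val}(x,G)\ge\gamma_m\mathrm{OPT}(G)$ for every $G$.*

*Proof.* By the minimax theorem, it suffices to show that, for each distribution of $G$,

$$W:=\max_x\mathbb E[\mathrm{val}(x,G)]\ge\gamma_m\,\mathbb E[\mathrm{OPT}(G)].$$

Both sides are continuous in the distribution, so we may assume that it has full support. Let $\mathcal F_t=\sigma(N_1,\dots,N_t)$.

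Apply linear programming duality to the constraints (b). Write the multiplier for node $u$ and a history of length $t$ as the probability of that history times $\mu_{u,t}$. This gives nonnegative adapted variables $\mu_{u,t}$ such that

$$W=\max_{x\text{ satisfying (a)}}\mathbb E\Bigl[\sum_{u,t}x_{u,t}+\sum_{u,t}\mu_{u,t}\Bigl(C_t-\sum_{s\le t}x_{u,s}\Bigr)\Bigr].$$

Let $\tilde p_{u,t}=\mathbb E[\sum_{s\ge t}\mu_{u,s}\mid\mathcal F_t]$, a nonnegative supermartingale. Substitute $C_t=\sum_{s\le t}\Delta_s$, exchange the sums, and use that $x$ is adapted. The maximum can then be taken history by history:

$$W=\mathbb E\Bigl[\sum_{u,t}\Delta_t\tilde p_{u,t}+\sum_t\max_{u\in N_t}(1-\tilde p_{u,t})^+\Bigr].$$

The truncation $p_{u,t}=\min\{\tilde p_{u,t},1\}$ is a supermartingale in $[0,1]$, and $(1-\tilde p_{u,t})^+=1-p_{u,t}$.

Fix an optimal matching for each graph, and let $\xi_{u,t}$ indicate that it matches $t$ to $u$. For every graph,

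$$\max_{u\in N_t}(1-p_{u,t})\ge\sum_u\xi_{u,t}(1-p_{u,t}),\qquad\sum_{s\le t}\xi_{u,s}\le C_t .$$

Applying Lemma 2 to each node $u$,

$$W\ge\sum_u\mathbb E\sum_t\bigl[\Delta_tp_{u,t}+\xi_{u,t}(1-p_{u,t})\bigr]\ge(1-\kappa)\,\mathbb E\sum_{u,t}\xi_{u,t}=\gamma_m\,\mathbb E[\mathrm{OPT}(G)].\qquad\square$$

#### A.2.3 Deterministic rounding

Let $\theta=(m^2/T)^{1/3}$. We may assume $3\theta<\gamma_m$, since otherwise the theorem is trivial. Write $|\cdot|$ for the $\ell_1$ norm, $\|\cdot\|$ for the Euclidean norm, and $\mathbf e_u$ for the unit vectors of $\mathbb R^U$.

**The algorithm.** Before the first arrival, compute a policy $x$ as in Lemma 3 by linear programming, and set $D_0=0\in\mathbb R^U$. At arrival $t$:

1. Set $y_t=(1-\theta)x_t$ if $C_t\ge\theta^{-2}$, and $y_t=0$ otherwise.
2. Choose $z_t\in\{0\}\cup\{\mathbf e_u:y_{u,t}>0\}$ to maximize $|z|-\theta\|D_{t-1}+z-y_t\|^2$, breaking ties by a fixed order.
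3. If $z_t=\mathbf e_u$, match $t$ to $u$. In all cases, set $D_t=D_{t-1}+z_t-y_t$.

**Feasibility.** Suppose $z_t=\mathbf e_u$. Then $y_{u,t}>0$, so $u\in N_t$ and $C_t\ge\theta^{-2}$. Comparing with the choice $z=0$ gives $1\ge\theta(2D_{u,t}-1)$, whence $D_{u,t}\le1/\theta$. The load of $u$ after this match is

$$\sum_{s\le t}y_{u,s}+D_{u,t}\le(1-\theta)C_t+1/\theta\le C_t .$$

The load is an integer, so it is at most $\lfloor C_t\rfloor=B_t$.

**Value.** Let $Z$ equal $\mathbf e_u$ with probability $y_{u,t}$, and $0$ with the remaining probability. Then $\mathbb E|Z|=|y_t|$ and

$$\mathbb E\|D_{t-1}+Z-y_t\|^2=\|D_{t-1}\|^2+|y_t|-\|y_t\|^2 .$$

The maximizer $z_t$ does at least as well as this average, so

$$|z_t|-\theta\|D_t\|^2\ge(1-\theta)|y_t|-\theta\|D_{t-1}\|^2 .$$

Summing over $t$ gives $\mathrm{ALG}\ge(1-\theta)\sum_t|y_t|$.

Since $C_t\ge t/m$, at most $m\theta^{-2}=\theta T/m$ steps have $C_t<\theta^{-2}$. By (F1), this number is at most $\theta\,\mathrm{OPT}$. Each such step carries fractional value at most $1$. Therefore

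$$\mathrm{ALG}\ge(1-\theta)^2(\gamma_m-\theta)\,\mathrm{OPT}\ge(\gamma_m-3\theta)\,\mathrm{OPT}.\qquad\blacksquare$$

### A.3 Proof of Theorem 3

#### A.3.1 The upper bound

We may assume $m\ge11$ and $4mb_0\le T$, since otherwise the bound is at least $1$. Set

$$J=\lfloor m/3\rfloor,\qquad d=\lfloor T/(mJ)\rfloor,\qquad c_j=b_0-1+jd .$$

Since $T/m\ge m\ge3J$,

$$Jd\ge\frac Tm-J\ge\frac{2T}{3m}\ge2b_0,\qquad\text{and hence}\qquad md\ge3Jd\ge2c_J.\tag{7}$$

**The graph.** The offline nodes are $u_1,\dots,u_J$. For $1\le j\le J$, *round* $j$ is the interval $((j-1)md,\,jmd]$. At its end, $B_{jmd}=c_j$.

For $j\ge3$, the first $c_{j-2}$ arrivals of round $j$ are *probes*. The $x$-th probe is adjacent to $u_j$ and to $u_i$, where $i\ge1$ is the least index with $x\le c_i$. Note that $i\le j-2$.

All other arrivals of round $j$ are adjacent only to $u_j$. By (7), they include the last $c_j$ arrivals of the round. Arrivals after round $J$ are adjacent only to $u_J$.

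**The value of Balance.** We show by induction on $j$ that, after round $j$, node $u_i$ has load $c_i$ for every $i\le j$.

If the first $x-1$ probes of round $j$ went to $u_j$, then at the $x$-th probe its load is $x-1<c_i\le B_t$. So $u_j$ has positive budget, and strictly more than the other neighbor $u_i$. Thus every probe goes to $u_j$, and the older loads do not change.

Now consider the last $c_j$ arrivals of the round. If all are matched, the load of $u_j$ reaches $c_j$. Otherwise, let $t$ be the last one that is lost. The load of $u_j$ at the end of the round is then $B_t+(jmd-t)\ge B_{jmd}=c_j$. The load cannot exceed $c_j$, so the induction is complete.

After round $J$, at most $B_T-c_J\le J$ further arrivals are matched. Hence

$$\mathrm{Balance}(G)\le\sum_{j=1}^Jc_j+J=Jb_0+\frac{dJ(J+1)}2 .$$

**The value of OPT.** Match the last $c_j$ arrivals of round $j$ to $u_j$, which (F2) allows. In round $j$, for each $1\le i\le j-2$, also match to $u_i$ the $d$ probes with $c_i-d<x\le c_i$.

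Throughout a round $j\ge i+2$, the load of $u_i$ is at most $c_i+(j-i-1)d=c_{j-1}\le B_t$. So this matching is feasible, and

$$\mathrm{OPT}(G)\ge\sum_{j=1}^Jjd+\sum_{j=3}^J(j-2)d=d(J^2-J+1).$$

Finally, use $J^2-J+1\ge3J^2/4$, $J\ge(m-2)/3$ and (7):

$$\frac{\mathrm{Balance}(G)}{\mathrm{OPT}(G)}\le\frac12+\frac4{3J}+\frac{4b_0}{3Jd}\le\frac12+\frac5m+\frac{2mb_0}T .$$

#### A.3.2 The lower bound

Fix a graph and a run of Balance. If no arrival is lost, the ratio is $1$. Otherwise, let $\tau$ be the last lost arrival and restrict the graph to arrivals $1,\dots,\tau$.

On this prefix, let $A'$ be the value of Balance, and fix an optimal matching, of size $O'$. Let $\ell_v$ be the load of $v$ under Balance at time $\tau$, and let $M=\max_v\ell_v$. Since $\tau$ is lost,

$$M=B_\tau\ge\tau/m\ge O'/m .$$

Call an arrival the *record of level $x$* if Balance's match raises the maximum load from $x$ to $x+1$. There are exactly $M$ records. Balance chooses a least loaded neighbor, so just before the record of level $x$, all its neighbors have load exactly $x$. Call an arrival *critical* if it is a record or is lost. The number of noncritical arrivals is $A'-M$.

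Let $\chi_v=1$ if the optimal matching assigns the record of level $\ell_v$ to $v$, and $\chi_v=0$ otherwise.

**Lemma 4.** *The optimal matching assigns at most $\ell_v+\chi_v$ critical arrivals to $v$.*

*Proof.* Let $s$ be the last lost arrival adjacent to $v$, and let $\beta=B_s$. If there is none, let $s=\beta=0$. The optimal matching assigns at most $\beta$ of the arrivals up to time $s$ to $v$. Under Balance, $v$ has load $\beta$ at time $s$. Hence the later critical arrivals adjacent to $v$ are records with distinct levels in $\{\beta,\dots,\ell_v\}$. At most $\ell_v-\beta+\chi_v$ of them are assigned to $v$. $\square$

The nodes with $\chi_v=1$ have distinct loads. If there are $K$ of them, then $K(K-1)/2\le A'$, so $K\le1+\sqrt{2A'}$. Counting noncritical and critical arrivals separately gives $O'\le(A'-M)+(A'+K)$. Therefore

$$(1+1/m)\,O'\le2A'+1+\sqrt{2A'} .$$

On the whole graph, Balance has value $A=A'+T-\tau$, and $\mathrm{OPT}\le O'+T-\tau$. Since $1+1/m\le2$,

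$$(1+1/m)\,\mathrm{OPT}\le2A+1+\sqrt{2A}\le2A+4\sqrt{\mathrm{OPT}} .$$

Dividing by $2\,\mathrm{OPT}$ and applying (F1) yields

$$\frac A{\mathrm{OPT}}\ge\frac12+\frac1{2m}-2\sqrt{\frac mT}.\qquad\blacksquare$$
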